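# Exact rates of pointwise and uniform convergence of kernel density estimators using unconstrained plug-in bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dutta and Saha proved that a $d$-variate kernel density estimator errs by more than a fixed $\epsilon$ with probability at most $\exp(-cn^{4/(d+4)})$ when its random bandwidth vector is confined to a box of size $n^{-1/(d+4)}$. They asked what happens without the box. We answer this for multistage plug-in selectors with normal pilot kernels, assuming i.i.d. data, a smooth density and an exponentially consistent scale estimate. For $d\le3$ their rate fails. The logarithm of the probability is then of exact order $-n^\lambda$, where $1/2<\lambda<4/(d+4)$ is explicit and decreases with the number of stages. For $d=1$ it is $31/42$ with one stage and $97/138$ with two. For $d\ge4$ their rate survives. When each stage uses a single pilot bandwidth, we also find the exact constant. For the univariate Sheather–Jones selector the exponent is $127/198$. The results hold in the sup-norm and at each point where the density is positive.

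**keywords.** kernel density estimator, plug-in bandwidth, large deviations, lower bound.

## 1 Introduction

Consider i.i.d. observations $X_1,\dots,X_n$ from a density $f$ on $\mathbb R^d$, and the kernel density estimator (KDE)

$$\hat f_{n,h}(x)=\frac1{n\,v(h)}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big),\qquad v(h)=\prod_{j=1}^dh_j,\tag{1.1}$$

where division by $h=(h_1,\dots,h_d)$ is coordinatewise. In practice $h$ is replaced by the minimizer $\hat h$ of a data based criterion.

Dutta and Saha (2017) carry out the minimization over $I_n=\prod_j[a_jn^{-1/(d+4)},b_jn^{-1/(d+4)}]$. They show that the pointwise and sup-norm errors then exceed $\epsilon$ with probability $O(\exp(-cn^{4/(d+4)}))$, extending the univariate work of Dutta and Goswami (2013). Their Remark 1 lists plug-in rules and smoothed cross validation among the intended applications, and leaves minimization over $(0,\infty)^d$ as an open problem.

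For nonrandom $h$, the logarithms of these probabilities behave like $-Jnv(h)$ with a known constant $J$. See Louani (1998) and Gao (2003). Bounds that hold simultaneously over many bandwidths are given by Einmahl and Mason (2005) and Portier (2026). They do not say how likely a selector is to return a very small bandwidth. The effect of the number of stages of a plug-in rule has been studied through its variability and limit law, for instance by Park and Marron (1992) and Tenreiro (2003). We know of no earlier result giving the order of the above probabilities for an unconstrained plug-in bandwidth.

In this paper we obtain matching lower and upper bounds. For the selectors considered here, the box is necessary for the rate of Dutta and Saha exactly when $d\le3$. In those dimensions every additional stage lowers the power of $n$ in the exponent. The lower bound adds to $f$ one small ripple for each stage, and each ripple shrinks the bandwidth used at the next stage. The upper bound shows that nothing else is cheaper. Our tools are the classical change of measure argument and the inequality of Bousquet (2002).

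### 1.1 Notation and Assumptions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the sup-norm, $\|\cdot\|_1$ for the $L_1$ or total variation norm, and $P_n$ for the empirical measure. The positive constants $c,C$ may change from line to line. For a finite signed measure or integrable function $\nu$ with Fourier transform $\mathcal F\nu$, put

$$\Psi_k(\nu,g)=\int\omega^{\otimes2k}e^{-g^2|\omega|^2/2}|\mathcal F\nu(\omega)|^2\frac{d\omega}{(2\pi)^d},\qquad\|\nu\|_{k,g}^2=\int|\omega|^{2k}e^{-g^2|\omega|^2/2}|\mathcal F\nu(\omega)|^2\frac{d\omega}{(2\pi)^d}.$$

Here $\omega^{\otimes2k}$ is the array of monomials of degree $2k$. Up to the sign $(-1)^k$, the entries of $\Psi_k(P_n,g)$ are the usual estimates $n^{-2}\sum_{i,j}D^r\phi_g(X_i-X_j)$ of the functionals $\int fD^rf$ of order $2k$, where $\phi_g$ is the $N(0,g^2I)$ density.

Fix the number of stages $\ell\ge1$ and put $m=\ell+1$. The pilot bandwidths are

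$$\hat g_m=\hat\sigma\,n^{-1/(d+2m+2)},\qquad\hat g_{k-1}=\{nG_k(\Psi_k(P_n,\hat g_k))\}^{-1/(d+2k)},\quad 3\le k\le m,\tag{1.2}$$

with $\hat\sigma$ and $G_k$ as below. Let $\hat\psi_{ij}$ be the entry of $\Psi_2(P_n,\hat g_2)$ belonging to $\omega_i^2\omega_j^2$, and let $R=\int K^2$. The *$\ell$-stage plug-in bandwidth* $\hat h$ minimizes

$$F_n(h)=\frac R{n\,v(h)}+\frac{\mu_2^2}4\sum_{i,j}h_i^2h_j^2\hat\psi_{ij}\tag{1.3}$$

over $(0,\infty)^d$. It exists and is unique, because $F_n$ is strictly convex and coercive in $\log h$.

**Assumption 1:** $K$ is a Lipschitz density with mean zero and covariance $\mu_2I$. The functions $|u|^dK(u)$ and $u_j\partial_jK(u)$ are essentially bounded.

**Assumption 2:** $f$ is Lipschitz and has square integrable weak derivatives up to order $m$.

**Assumption 3:** $\hat\sigma$ is a positive statistic. There is $\sigma>0$ such that, for each $\eta>0$, $P(|\hat\sigma-\sigma|>\eta)=O(e^{-cn})$ for some $c>0$.

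**Assumption 4:** Let $\mathcal M_k$ be the convex hull of $\{\omega^{\otimes2k}:|\omega|=1\}$. Each $G_k$ is positively homogeneous of degree one, and is continuous and positive on $\mathcal M_k$.

Assumption 3 holds for continuous positive functions of the sample interquartile ranges if the marginal densities are positive near their quartiles, as in Dutta and Saha (2017). For $d=1$, Assumption 4 says that $G_k$ is multiplication by a positive constant, so the usual direct plug-in rule is covered (Wand and Jones (1995), Section 3.6). For $d\ge2$, the scheme (1.2) uses one pilot bandwidth per stage, as proposed by Duong and Hazelton (2003).

## 2 Main results

Fix $\epsilon>0$. Every result below holds in each of the following two cases.

- *Pointwise case:* $D_n(h)=|\hat f_{n,h}(x)-f(x)|$ and $f_0=f(x)$, where $f(x)>0$.
- *Uniform case:* $D_n(h)=\|\hat f_{n,h}-f\|$ and $f_0=\|f\|$.

The large deviation constant for nonrandom bandwidths is

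$$J=J_\epsilon=\sup_{t\ge0}\{t\epsilon-f_0\Lambda(t)\},\qquad\Lambda(t)=\int(e^{tK}-1-tK).$$

### 2.1 Direct plug-in bandwidths

Let $\pi_1=1$ and $\pi_k=\prod_{j=2}^k\frac{2j}{2j+d}$. Define

$$\lambda=1-\frac{1-\pi_{m+1}}{2-\pi_m},\qquad w_1=\frac1{2-\pi_m},\qquad w_k=\frac{\pi_{k-1}-\pi_k}{2-\pi_m},\quad2\le k\le m.$$

Let $\gamma_2=\mu_2^2/(dR)$ and $\gamma_k=\max_{\mathcal M_k}G_k$ for $k\ge3$. Put $L_k=(2k/e)^k$ and $\beta_k=2L_k\gamma_k\|f\|$.

**Theorem 1.** *Let $d\le3$. Under Assumptions 1–4,*

$$\lim_{n\to\infty}n^{-\lambda}\log P(D_n(\hat h)>\epsilon)=-\Gamma,\qquad\Gamma=\sigma^{2mw_m}\Big(\frac J{w_1}\Big)^{w_1}\prod_{k=2}^m(\beta_kw_k)^{-w_k}.$$

*Moreover $1/2<\lambda<4/(d+4)$, and $\lambda$ decreases strictly to $1/2$ as $\ell$ increases.*

The first values of $\lambda$ are as follows.

| | one stage | two stages | exponent for $\hat h\in I_n$ |
|---|---|---|---|
| $d=1$ | $31/42$ | $97/138$ | $4/5$ |
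| $d=2$ | $5/8$ | $3/5$ | $2/3$ |
| $d=3$ | $17/30$ | $207/374$ | $4/7$ |

Let $h^0$ minimize (1.3) with $\Psi_2(f,0)$ in place of its estimate, and write $v(h^0)=v_0n^{-d/(d+4)}$.

**Theorem 2.** *Let $d\ge4$. Under Assumptions 1–4, for every $\ell$,*

$$\lim_{n\to\infty}n^{-4/(d+4)}\log P(D_n(\hat h)>\epsilon)=-v_0J.$$

For the normal kernel, smoothed cross validation (Hall, Marron and Park (1992)) with the same pilot bandwidth minimizes

$$\tilde F_n(h)=\frac R{n\,v(h)}+\tilde B(h),\qquad\tilde B(h)=\int\big(1-e^{-\sum_jh_j^2\omega_j^2/2}\big)^2e^{-\hat g_2^2|\omega|^2/2}|\mathcal FP_n(\omega)|^2\frac{d\omega}{(2\pi)^d}.$$

**Corollary 1.** *Let $K$ be the standard normal density. Theorems 1 and 2 hold, with the same constants, for any measurable minimizer $\tilde h$ of $\tilde F_n$ on $(0,\infty)^d$, defined arbitrarily when none exists.*

Wand and Jones (1994) give each functional its own pilot bandwidth. For a multi-index $\alpha$ of order $k$, let $\hat\psi_\alpha$ be the entry of $\Psi_k(P_n,\hat g_\alpha)$ belonging to $\omega^{2\alpha}$, where

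$$\hat g_\alpha=\hat\sigma_\alpha n^{-1/(d+2m+2)}\quad(k=m),\qquad\hat g_\alpha=\Big(nc_\alpha\sum_j\hat\psi_{\alpha+e_j}\Big)^{-1/(d+2k+2)}\quad(2\le k<m).$$

Here the $c_\alpha$ are positive constants and the $e_j$ are the unit vectors.

**Corollary 2.** *Let Assumptions 1 and 2 hold, and let each $\hat\sigma_\alpha$ satisfy Assumption 3. Let $\hat h$ minimize (1.3) with $\hat\psi_{ij}=\hat\psi_{e_i+e_j}$. Then $-\log P(D_n(\hat h)>\epsilon)\asymp n^\lambda$ for $d\le3$, and the conclusion of Theorem 2 holds for $d\ge4$.*

**Remark 1.** (i) For $d\le3$, the bounds in Theorems 1 and 2 of Dutta and Saha (2017) thus fail for these unconstrained selectors at every density satisfying our assumptions. For $d\ge4$ the bounds hold without the box and without a moment condition, and the power $4/(d+4)$ cannot be raised.

(ii) Even in the pointwise case, $\Gamma$ depends on $\|f\|$. The ripples are cheapest near the mode, however far it lies from $x$.

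(iii) As $\epsilon\to0$ we have $J\sim\epsilon^2/(2f_0R)$. Hence $\Gamma$ is of order $\epsilon^{2w_1}$ rather than $\epsilon^2$. For $d=\ell=1$ the order is $\epsilon^{5/3}$.

### 2.2 Solve-the-equation bandwidths

Let $d=1$. Given $c_1,c_2,c_3>0$, put

$$\hat a=c_1\hat\sigma n^{-1/7},\qquad\hat b=c_2\hat\sigma n^{-1/9},\qquad\hat\rho=\frac{\|P_n\|_{2,\hat a}^2}{\|P_n\|_{3,\hat b}^2},\qquad g(h)=c_3\hat\rho^{1/7}h^{5/7}.$$

The selector of Sheather and Jones (1991), in which $\hat\sigma$ is the sample interquartile range, solves

$$U(h):=nh^5\|P_n\|_{2,g(h)}^2=R/\mu_2^2.\tag{2.1}$$

A root exists, since $U$ is continuous, $U(0+)=0$ and $U(\infty)=\infty$.

**Theorem 3.** *Let $d=1$, and let Assumptions 1–3 hold with $m=3$. For any measurable choice $\hat h$ of a root of (2.1),*

$$-\log P(D_n(\hat h)>\epsilon)\asymp n^{127/198}.$$

**Remark 2.** This exponent is about $0.64$, against $0.70$ for the two-stage direct rule, although both rules start from a functional of order six. We do not determine a constant in Theorem 3. Selectors without a pilot bandwidth, and dependent data, are not treated in this paper.

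## 3 Proofs

### 3.1 Lemmas and their proofs

Lemma 1 concerns the exponents. Lemmas 2–5 give the upper bounds, and Lemma 6 contains the construction for the lower bound. Except in Theorem 3, we put $r_n=n^\lambda$ for $d\le3$ and $r_n=n^{4/(d+4)}$ for $d\ge4$. We write $Q$ for the law of an i.i.d. sample from a density $q$, which may depend on $n$.

We first collect some standard facts. The Hilbert norm $\|\cdot\|_{k,g}$ is nonincreasing in $g$, and its definition gives

$$\|\nu\|_{k,g}\le Cg^{-k-d/2}\|\nu\|_1,\qquad\|\nu\|_{k+1,g}\le Cg^{-1}\|\nu\|_{k,g/2},\qquad E_Q\|P_n-q\|_{k,g}^2\le\frac C{ng^{2k+d}}.\tag{3.1}$$

Let $KL=\int q\log(q/f)$. For every event $E$, the entropy inequality states that

$$Q(E)\log\frac1{P(E)}\le n\,KL+\log2.\tag{3.2}$$

In particular, if $KL\to0$, events of $P$-probability $O(e^{-cn})$ have $Q$-probability tending to zero. Put $H(y)=(1+y)\log(1+y)-y$, so that $0\le H(y)\le y^2$ for $y\ge-1$. If $q=(f+p)/z$ with normalizing constant $z$, then

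$$z\,KL=\int fH(p/f)-H(z-1)\le\int fH(p/f).\tag{3.3}$$

We use Bousquet's (2002) inequality in the following form. Let $Z=\sup_W\int W\,d(P_n-q)$ over a countable class with $\|W\|\le b$ and $\int W^2q\le\tau^2$. Then

$$Q\big(Z>2E_QZ+\tau\sqrt{2y/n}+3by/n\big)\le e^{-y},\qquad y>0.\tag{3.4}$$

The function $\kappa_k(\omega)=L_k^{-1/2}|\omega|^ke^{-|\omega|^2/4}$ has maximum one. Let $T_{k,g}$ be the convolution operator with Fourier multiplier $\kappa_k(g\omega)$. Then

$$L_k^{-1/2}g^k\|\nu\|_{k,g}=\sup_{\|\varphi\|_2\le1}\int T_{k,g}\varphi\,d\nu,\tag{3.5}$$

and the supremum may be restricted to a countable dense set. The functions in (3.5) satisfy $\|T_{k,g}\varphi\|_2\le1$ and $\|T_{k,g}\varphi\|\le Cg^{-d/2}$.

**Lemma 1.** *Let $d\le3$. The assertions about $\lambda$ in Theorem 1 hold. Define $u_m=1/(d+2m+2)$ and $(d+2k)u_{k-1}=\lambda+2ku_k$ for $2\le k\le m$. Then $u_1>\dots>u_m$ and $1-du_1=\lambda$. For $2\le k\le m$,*

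$$du_k<\lambda<1-du_k,\qquad\lambda+2ku_k>1.\tag{3.6}$$

*Proof.* Write $\lambda_m$ for $\lambda$, so that $\lambda_1=4/(d+4)$. Put $\tau_j=(d+2)/(d+2j+4)$. Since

$$\frac{\pi_{j+1}-\pi_{j+2}}{\pi_j-\pi_{j+1}}=1-\tau_j,$$

$\lambda_{j+1}$ is a strict convex combination of $\lambda_j$ and $\tau_j$. For $d\le3$ we have $\lambda_1>\tau_1$. As $\tau_j$ decreases, induction gives $\tau_j<\lambda_{j+1}<\lambda_j$. Also $2\lambda-1=(2\pi_{m+1}-\pi_m)/(2-\pi_m)$ is positive and tends to zero with $\pi_m$.

Put

$$z_j=\pi_j\Big(\lambda-\frac d{d+2j+2}\Big)=\pi_{j+1}-(1-\lambda)\pi_j.$$

By the recursion, $\pi_k(\lambda-du_k)$ does not depend on $k$, so it equals $z_m=2\lambda-1>0$. This proves everything except the last inequality in (3.6), which is equivalent to $z_{k-1}>z_m$.

Now $z_1>z_m$ because $\lambda<4/(d+4)$. Further, $z_j-z_{j+1}=(\pi_j-\pi_{j+1})(\lambda-\tau_j)$, so $(z_j)$ is first nondecreasing and then strictly decreasing. Hence $z_j>z_m$ for all $j<m$. □

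**Lemma 2.** *Let $\delta_n\to0$, $N_n/\log n\to\infty$ and $\mathcal H_n\subset\{h:\max_jh_j\le\delta_n,\ nv(h)\ge N_n\}$. Let $A_n(S)$ be the event that $|\hat f_{n,h}(y)-f(y)|>\epsilon$ for some $y\in S$ and $h\in\mathcal H_n$.*

*(i) If $S$ is bounded and $f\le f_0$ on $S$, then for any events $E_n$,*

$$P(E_n\cap A_n(S))\le e^{-(J-o(1))N_n}\sup\Big\{Q(E_n):\|q-f\|_1\le C\sup_{\mathcal H_n}v(h)\Big\}.$$

*(ii) For every $M>0$ there is a ball $S$ with $P(A_n(S^c))=O(e^{-MN_n})$.*

*(iii) If the densities $q$ are uniformly bounded, then for fixed $x$, $\sup_{\mathcal H_n}|\hat f_{n,h}(x)-E_Q\hat f_{n,h}(x)|\to0$ in $Q$-probability.*

*Proof.* (i) For large $n$ we have $1/n\le h_j\le1$ on $\mathcal H_n$. By Assumption 1, $\hat f_{n,h}(y)$ is $Cn^2$-Lipschitz in $(y,\log h)$ there. Its bias is $O(\delta_n)$. Take an $n^{-3}$-net of $S\times\mathcal H_n$ in these coordinates, with at most $n^C$ points.

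Let $t$ attain the supremum defining $J$. On $A_n(S)$, for some net point and some sign,

$$Y:=\pm t\,nv(h)\{\hat f_{n,h}(y)-E\hat f_{n,h}(y)\}\ge(t\epsilon-o(1))\,nv(h).$$

Since $e^{-s}-1+s\le e^s-1-s$ for $s\ge0$,

$$\log Ee^Y\le nv(h)\int(e^{tK(u)}-1-tK(u))f(y-hu)\,du\le nv(h)\{f_0\Lambda(t)+o(1)\}.$$

Let $q$ be proportional to $f\,e^{\pm tK((y-\cdot)/h)}$. Then $\|q-f\|_1\le Cv(h)$, and

$$P(E_n\cap\{Y\ge s\})\le e^{-s}E(e^Y)\,Q(E_n).$$

Summing over the net proves (i).

(ii) Choose $t$ with $t\epsilon/2>M+2$, and then $0<a<\epsilon/4$ with $a\Lambda(t)\le1$. A Lipschitz density vanishes at infinity, so $f\le a$ outside some ball $S$. An error above $\epsilon$ at $y\notin S$ forces $\hat f_{n,h}(y)>\epsilon$. By Assumption 1, $|y-X_i|\le Cn$ for some $i$.

Condition on $X_i$, which contributes at most $\|K\|/N_n$ to the estimate. The centred contribution of the other observations must exceed $\epsilon/2$ at a point of a net of polynomial size. The exponential bound above, summed over the net and over $i$, gives $n^C\exp\{-(t\epsilon/2-1-o(1))N_n\}$.

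(iii) Use the same net in $h$, the bound $\|q\|\,nv(h)\Lambda(t)$ for the logarithmic moment, and $\Lambda(t)=O(t^2)$ as $t\to0$. □

Parts (i) and (ii) give, in both the pointwise and the uniform case,

$$P\Big(\sup_{h\in\mathcal H_n}D_n(h)>\epsilon\Big)\le e^{-(J-o(1))N_n}.\tag{3.7}$$

**Lemma 3.** *Let $r_n$ be any power of $n$ with exponent in $(0,1)$, and let $M>0$. There are events $\Omega_n$ with $P(\Omega_n^c)=O(e^{-Mr_n})$ on which*

*(a) $\sigma/2\le\hat\sigma\le2\sigma$, and $|\mathcal FP_n|\ge1/2$ on a fixed ball around the origin;*

*(b) $ng^{2k}\|P_n-f\|_{k,g}^2\le C_M(g^{-d}+r_n+g^{-d}r_n^2/n)$ for $2\le k\le m$ and $n^{-2}\le g\le1$.*

*Property (a) alone fails with probability $O(e^{-cn})$.*

*Proof.* Choose $R_0$ with $P(|X_1|\le R_0)\ge0.95$. Outside an event of probability $O(e^{-cn})$, at least $0.9n$ observations lie in this ball. Then $|\mathcal FP_n(\omega)|\ge0.9\cos(1/2)-0.1>1/2$ for $|\omega|\le1/(2R_0)$. With Assumption 3 this gives (a).

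For fixed $g$, (b) follows from (3.1), (3.4) and (3.5), with $\tau^2=\|f\|$ and $y=(M+1)r_n$. Apply this to $O(\log n)$ dyadic values of $g$ and use monotonicity. □

Put $\hat g_1=v(\hat h)^{1/d}$. For $d\le3$, put $\hat s_k=n^{u_k}\hat g_k$, so that $\hat s_m=\hat\sigma$ and $nv(\hat h)=\hat s_1^dr_n$.

Differentiating $F_n(\tau\hat h)$ at $\tau=1$ gives $dR/(nv(\hat h))=\mu_2^2\sum\hat h_i^2\hat h_j^2\hat\psi_{ij}$. Comparing $\hat h$ with $(\hat g_1,\dots,\hat g_1)$ shows that the sum is at most $\hat g_1^4\|P_n\|_{2,\hat g_2}^2$. Also $\Psi_k(P_n,g)/\|P_n\|_{k,g}^2\in\mathcal M_k$. Therefore

$$F_n(\hat h)=\frac{(d+4)R}{4nv(\hat h)},\qquad\hat g_{k-1}^{-(d+2k)}\le n\gamma_k\|P_n\|_{k,\hat g_k}^2,\quad2\le k\le m.\tag{3.8}$$

**Lemma 4.** *The following hold uniformly on $\Omega_n$ for large $n$, with constants depending on $M$.*

*(i) If $d\le3$, then $\hat s_k\ge c$ for all $k$, and $\hat s_{k-1}^{-(d+2k)}\le o(1)+C\hat s_k^{-2k}$ for $k\ge2$. In particular, an upper bound for $\hat s_1$ implies upper bounds for all $\hat s_k$.*

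*(ii) If $d\ge4$, then $n^{1/(d+4)}\hat g_2\to\infty$, $\|P_n-f\|_{2,\hat g_2/2}\to0$ and $\Psi_2(P_n,\hat g_2)\to\Psi_2(f,0)$.*

*(iii) For every $d$, $nv(\hat h)\ge cr_n$ and $\max_j\hat h_j\le Cr_n^{-1/4}$.*

*Proof.* By (a), for $g\le1$ every entry of $\Psi_k(P_n,g)$ belonging to a monomial $\omega^{2\alpha}$ is at least $c$, and so is $\|P_n\|_{k,g}$. Downward induction in (1.2) gives $\hat g_k\le Cn^{-1/(d+2k+2)}$ for $k\ge2$.

(i) Suppose that $\hat s_k\ge c$ for some $k\ge2$, as is true for $k=m$. By (b) and (3.6),

$$n\|P_n\|_{k,\hat g_k}^2\le C(n+r_n\hat g_k^{-2k}).$$

Insert this in (3.8) and divide by $n^{(d+2k)u_{k-1}}=r_nn^{2ku_k}$, which is of larger order than $n$. This gives the stated inequality, and hence a positive lower bound for $\hat s_{k-1}$.

(ii) Here $r_n^2\le n$. Suppose that $\hat g_k\ge n^{-u}$ for some $u<1/(d+4)$, as is true for $k=m$. If $k\ge3$, then (b) and (3.8) give

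$$\hat g_{k-1}^{-(d+2k)}\le C\big(n+n^{(d+2k)u}+n^{2ku+4/(d+4)}\big).$$

All three exponents are below $(d+2k)/(d+4)$, so the hypothesis passes to $k-1$ with a new $u$. At $k=2$ we obtain

$$\|P_n-f\|_{2,\hat g_2/2}^2\le C\big(n^{(d+4)u-1}+n^{4u+4/(d+4)-1}\big)\to0.$$

Since $\hat g_2\to0$, the last claim follows.

(iii) The first bound follows from (i) or (ii). For the second, $c\hat h_j^4\le F_n(\hat h)\le C/r_n$. □

In the next two lemmas $d\le3$, the numbers $s_k,c_k$ are fixed and positive, $g_k=s_kn^{-u_k}$, and $c_+=c_2+\dots+c_m$. By (3.6), for $k\ge2$,

$$g_k^k,\qquad(ng_k^d)^{-1/2},\qquad g_k^{-d/2}r_n/n\qquad\text{are all }o\big(\sqrt{r_n/n}\big).\tag{3.9}$$

**Lemma 5.** *Uniformly over densities $q$ with $\|q-f\|_1\le Cr_n/n$,*

$$Q\big(ng_k^{2k}\|P_n-f\|_{k,g_k}^2\ge2L_k\|f\|c_kr_n\text{ for }2\le k\le m\big)\le e^{-(c_+-o(1))r_n}.$$

*Proof.* Let $Z$ be the supremum of $\int W\,d(P_n-q)$ over the functions

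$$W=\sum_{k=2}^m\sqrt{c_k/c_+}\;T_{k,g_k}\varphi_k,\qquad\|\varphi_k\|_2\le1.$$

By (3.1) and (3.9), $g_k^k\|q-f\|_{k,g_k}=o(\sqrt{r_n/n})$. By (3.5), the event in question therefore implies

$$Z\ge(1-o(1))\sqrt{2\|f\|c_+r_n/n}.$$

The ratios of distinct $g_k$ tend to zero or infinity, and each $\kappa_k$ vanishes at zero and at infinity. So $\sup_\omega\kappa_j(g_j\omega)\kappa_k(g_k\omega)\to0$ for $j\ne k$, and $\|W\|_2^2\le1+o(1)$. Also $\|W\|\le b:=Cg_2^{-d/2}$. Hence

$$\int W^2q\le\|f\|(1+o(1))+b^2\|q-f\|_1=\|f\|+o(1).$$

By (3.1) and (3.9), both $E_QZ$ and $br_n/n$ are $o(\sqrt{r_n/n})$. Apply (3.4) with $y=c'r_n$, for arbitrary $c'<c_+$. □

Given $\Theta_k\in\mathcal M_k$, write it as a finite convex combination $\sum_i\theta_{ki}\omega_{ki}^{\otimes2k}$, where the unit vectors $\omega_{ki}$ are distinct up to sign. Let $\chi$ be smooth, with compact support in $\{f>0\}$ and $\int\chi^2=1$. Define the ripples

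$$p_k(y)=\sqrt{2\|f\|c_kr_n/n}\;\chi(y)\sum_i\sqrt{2\theta_{ki}}\,\cos\big(\sqrt{2k}\,\omega_{ki}\cdot y/g_k\big),\qquad2\le k\le m.$$

**Lemma 6.** *Let $p_1\ge0$ and $\|p_1\|_1=O(r_n/n)$. For large $n$, $q=(f+p_1+\dots+p_m)/z$ is a density with $z\to1$, and*

$$\|p_2+\dots+p_m\|_2^2\sim2\|f\|c_+r_n/n.$$

*For $2\le k\le m$, uniformly for $\rho$ in compact subsets of $(0,\infty)$,*

$$\frac{ng_k^{2k}}{r_n}\Psi_k(P_n,\rho g_k)\to2\|f\|c_k(2k)^ke^{-k\rho^2}\Theta_k\quad\text{in }Q\text{-probability.}\tag{3.10}$$

*Proof.* The ripples tend to zero uniformly and are supported in a compact set on which $f$ is bounded below. This proves the first claim.

The transform $\mathcal Fp_k$ is a finite linear combination of translates of $\mathcal F\chi$, centred at $\pm\sqrt{2k}\,\omega_{ki}/g_k$. The distances between all these centres, for the same or different $k$, tend to infinity. This gives the $L_2$ norm. It also shows that the normalized measure $|\mathcal Fp_k|^2d\omega$, rescaled by $g_k$, converges weakly to masses $\theta_{ki}/2$ at $\pm\sqrt{2k}\,\omega_{ki}$. Hence (3.10) holds with $p_k$ in place of $P_n$.

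By the Cauchy–Schwarz inequality, it remains to show that $g_k^k\|\nu\|_{k,\rho g_k}=o_Q(\sqrt{r_n/n})$ for $\nu=f$, $p_1$, $P_n-q$, and $p_j$ with $2\le j\ne k$. By monotonicity it suffices to consider the smallest $\rho$. The first three cases follow from Assumption 2, (3.1) and (3.9). In the last case, $\kappa_k(\rho g_k\omega)$ is bounded and tends to zero uniformly on $\{1\le g_j|\omega|\le2j\}$. This set carries all but a vanishing fraction of $|\mathcal Fp_j|^2$. □

### 3.2 Proof of Theorems

**Proof of Theorem 1.** For $s\in(0,\infty)^m$, put

$$\Phi_1(s)=Js_1^d,\qquad\Phi_k(s)=\beta_k^{-1}s_k^{2k}s_{k-1}^{-(d+2k)}\quad(k\ge2),\qquad\Phi=\sum_{k=1}^m\Phi_k.$$

The weights $w_k$ sum to one. They satisfy $dw_1=(d+4)w_2$ and $2kw_k=(d+2k+2)w_{k+1}$ for $2\le k<m$. So the weighted arithmetic-geometric mean inequality gives

$$\Phi(s)\ge\prod_{k=1}^m(\Phi_k(s)/w_k)^{w_k}=\Gamma\,(s_m/\sigma)^{2mw_m}.\tag{3.11}$$

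For $s_m=\sigma$, equality is attained by solving $\Phi_k=w_k\Gamma$ successively for $s_1,\dots,s_{m-1}$.

*Upper bound.* Fix $M>\Gamma$. We treat any random bandwidth $h'$ such that, on $\Omega_n$,

$$v(h')\ge v(\hat h),\qquad\max_jh'_j\le Cr_n^{-1/4}.\tag{3.12}$$

By Lemma 4 this includes $\hat h$. We may discard events of probability $O(e^{-Mr_n})$, and so we work on $\Omega_n$. By Lemma 2(ii) the error may be assumed to occur in a bounded set $S$, with $S=\{x\}$ in the pointwise case. By (3.7) we may assume that $nv(h')\le(M+1)r_n/J$. Lemma 4(i) then confines $\hat s$ to a compact subset of $(0,\infty)^m$. Given a small $\eta>0$, we may also assume that $|\hat s_m-\sigma|\le\eta$.

Cover the remaining values of $\hat s$ by finitely many boxes $\prod_k[s_k,(1+\eta)s_k]$. Let $E_n$ be the event that $\hat s$ lies in a given box, and put $g_k=s_kn^{-u_k}$. On $E_n$, (3.8), (3.9) and monotonicity in $g$ yield, for large $n$,

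$$ng_k^{2k}\|P_n-f\|_{k,g_k}^2\ge2L_k\|f\|(1-C\eta)\Phi_k(s)\,r_n,\qquad2\le k\le m.$$

Apply Lemma 2(i) to the bandwidths with $\max_jh_j\le Cr_n^{-1/4}$ and $s_1^dr_n\le nv(h)\le(M+1)r_n/J$, and bound $Q(E_n)$ by Lemma 5. The box contributes at most

$$\exp\{-((1-C\eta)\Phi(s)-o(1))r_n\}.$$

Use (3.11) and let $\eta\to0$.

*Lower bound.* In the uniform case, let $x$ be a maximum point of $f$. It suffices to bound the probability of an error at $x$.

Let $s$ attain equality in (3.11) with $s_m=\sigma$. Put $g_k=s_kn^{-u_k}$ and $h^*=(g_1,\dots,g_1)$. Fix $\eta>0$ and choose $t$ with $f_0\Lambda'(t)=\epsilon+\eta$. Apply Lemma 6 with $c_k=\Phi_k(s)$ and

$$p_1(y)=f(y)\big(e^{tK((x-y)/h^*)}-1\big).$$

For $k\ge3$, let $\Theta_k$ maximize $G_k$. Let $\Theta_2=\omega_0^{\otimes4}$, where $\omega_0=d^{-1/2}(1,\dots,1)$. Choose $\chi$ supported in a closed ball that excludes $x$ and on which $f\ge\|f\|/(1+\eta)$.

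We first bound $KL$ by (3.3). Outside this ball, the integral there is at most

$$\int fH(p_1/f)\sim v(h^*)f_0\{t\Lambda'(t)-\Lambda(t)\}=s_1^dJ_{\epsilon+\eta}\,r_n/n.$$

Inside the ball all the $p_k$ tend to zero uniformly, and the integral of $p_1^2$ is $o(r_n/n)$. Since $H(y)\sim y^2/2$ at zero, Lemma 6 gives

$$n\,KL\le\{s_1^dJ_{\epsilon+\eta}+(1+\eta)c_+ +o(1)\}\,r_n.\tag{3.13}$$

Next we locate $\hat h$. All limits here are in $Q$-probability. By (3.2) and Assumption 3, $\hat g_m/g_m\to1$. If $\hat g_k/g_k\to1$ and $k\ge3$, then (3.10) gives

$$nG_k(\Psi_k(P_n,\hat g_k))\sim\beta_k\Phi_k(s)\,r_ng_k^{-2k}=g_{k-1}^{-(d+2k)},$$

so $\hat g_{k-1}/g_{k-1}\to1$. At $k=2$, (3.10) shows that the coefficients of $b\mapsto r_nF_n(n^{-u_1}b)$ converge to those of

$$\frac R{v(b)}+\frac R{4d}\,s_1^{-(d+4)}\Big(\sum_jb_j^2\Big)^2.$$

This function is strictly convex and coercive in $\log b$, with minimizer $(s_1,\dots,s_1)$. Hence $\hat h_j/h_j^*\to1$ for every $j$.

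Whenever $h_j/h_j^*\to1$ for all $j$, dominated convergence gives

$$E_Q\hat f_{n,h}(x)\to f_0\int Ke^{tK}=f_0+\epsilon+\eta.$$

By Lemma 2(iii), $Q(D_n(\hat h)>\epsilon)\to1$. Apply (3.2) and (3.13), and let $\eta\to0$. The constant in (3.13) tends to $\Phi(s)=\Gamma$. □

**Proof of Theorem 2.** By Lemma 4(ii), $\hat h_j/h_j^0\to1$ uniformly on $\Omega_n$. Take $M>v_0J$. Then (3.7) gives the upper bound, for $\hat h$ and for any $h'$ satisfying (3.12).

For the lower bound, use the function $p_1$ above with $h^*=h^0$, and no ripples. Then $n\,KL\le(v_0J_{\epsilon+\eta}+o(1))r_n$. By (3.2), $\limsup Q(\Omega_n^c)\le C/M$. Since $M$ is arbitrary, the conclusions of Lemma 4(ii) hold in $Q$-probability. So $\hat h_j/h_j^0\to1$ in $Q$-probability, and the proof ends as before. □

**Proof of Corollary 1.** We have $\tilde F_n\le F_n$. On $\Omega_n$, $\inf\tilde F_n\le C/r_n$, while (a) gives $\tilde B(h)\ge c\min(1,\max_jh_j^4)$. So a minimizer $\tilde h$ exists for large $n$, and $\max_j\tilde h_j\le Cr_n^{-1/4}$.

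The function $\tau^{-4}\tilde B(\tau\tilde h)$ is nonincreasing. Differentiating $\tilde F_n(\tau\tilde h)$ at $\tau=1$ therefore gives $dR/(nv(\tilde h))\le4\tilde B(\tilde h)$. Hence

$$\frac{(d+4)R}{4nv(\tilde h)}\le\tilde F_n(\tilde h)\le F_n(\hat h).$$

By (3.8), $\tilde h$ satisfies (3.12), and the upper bounds follow.

For the lower bounds use the same measures $Q$, with $u_1=1/(d+4)$ if $d\ge4$. Since $0\le y^2-(1-e^{-y})^2\le y^3$ for $y\ge0$, (3.1) gives

$$0\le F_n(h)-\tilde F_n(h)\le C\max_jh_j^6\;\hat g_2^{-2}\|P_n\|_{2,\hat g_2/2}^2.$$

By (3.10) or Lemma 4(ii), $r_nn^{-4u_1}\|P_n\|_{2,\hat g_2/2}^2=O_Q(1)$. Also $n^{-u_1}/\hat g_2\to0$ in $Q$-probability. Thus $r_n(F_n-\tilde F_n)(n^{-u_1}b)\to0$ uniformly for bounded $b$. Large values of $b_j$ cannot give the minimum, because $\tilde B$ increases in each coordinate. So $\tilde h_j/h_j^*\to1$ in $Q$-probability, which is all that the lower bounds require. □

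**Proof of Corollary 2.** Include all the $\hat\sigma_\alpha$ in (a), and let $\hat g_k$ be the smallest $\hat g_\alpha$ of order $k$. The first paragraph of the proof of Lemma 4 shows that every $\hat g_\alpha$ tends to zero on $\Omega_n$. Since $\hat\psi_\alpha\le\|P_n\|_{k,\hat g_k}^2$, (3.8) holds with other constants. The rest of that proof is unchanged, and for $d\ge4$ it gives convergence of each $\hat\psi_{ij}$. This proves the claim for $d\ge4$ and, by (3.7), the upper bound for $d\le3$.

For the lower bound, apply Lemma 6 with $s_k=c_k=1$, $\Theta_k=\omega_0^{\otimes2k}$ and

$$p_1(y)=B\,\xi\big(n^{u_1}(y-x)/B\big).$$

Here $B>0$, and $\xi$ is a smooth, even, compactly supported density with $\xi(0)>0$. By (3.3), $n\,KL=O(r_n)$. All entries of $\Theta_k$ are positive. So (3.10) and downward induction show that each $n^{u_k}\hat g_\alpha$ with $\alpha$ of order $k$, and then each $n^{u_1}\hat h_j$, converges in $Q$-probability to a positive constant free of $B$.

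Let $b$ be the limit of $n^{u_1}\hat h$. By Lemma 2(iii), $\hat f_{n,\hat h}(x)-f(x)$ converges in $Q$-probability to $B\int K(u)\xi(bu/B)\,du$. This exceeds $\epsilon$ for large $B$. Apply (3.2). □

**Proof of Theorem 3.** Put

$$r_n=n^{127/198},\qquad h_*=r_n/n=n^{-71/198},\qquad g_*=n^{-57/198},\qquad b_*=n^{-1/9}.$$

Then $g_*^7=b_*^2h_*^5$, $r_nh_*^5=g_*^4$ and $r_ng_*^3=b_*^2$. Use Lemma 3 with this $r_n$. Property (a) and (3.1) give, for large $n$,

$$\|P_n\|_{2,g}^2\ge c\min(1,g^{-5})\ \text{ for all }g>0,\qquad cb_*^2\le\hat\rho\le Cn^{5/7}.$$

Thus $U(h)\ge c\min(nh^5,n^{24/49}h^{10/7})$. So under (a) no root exceeds $C_1n^{-1/5}$, for a fixed constant $C_1$.

*Upper bound.* Let $h=\theta h_*$ with $\theta\le1$. On $\Omega_n$ we have $g(h)\ge c\theta^{5/7}g_*$. For $h\ge n^{-2}$, (b) and monotonicity give

$$U(h)\le C\big(nh_*^5+\theta^{15/7}+\theta^{10/7}h_*/g_*\big)=C\theta^{15/7}+o(1).$$

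For $h<n^{-2}$, (3.1) gives $U(h)\le Cn(h/b_*)^{10/7}=o(1)$. Hence on $\Omega_n$ every root is at least $\theta_0h_*$, where $\theta_0>0$ depends on $M$. By (3.7), $P(D_n(\hat h)>\epsilon)\le e^{-cr_n}$ for large $n$.

*Lower bound.* It suffices to treat the pointwise case, and we take $x=0$. Let $\xi$ be a smooth, even, compactly supported density with $\mathcal F\xi\ge0$, for example a convolution square. Then $\xi(0)>0$. Put $\zeta_\tau(y)=\sqrt{h_*/\tau}\,\xi'(y/\tau)$. Since $|\mathcal F\zeta_\tau(\omega)|^2=h_*\tau^3\omega^2|\mathcal F\xi(\tau\omega)|^2$,

$$\|\zeta_\tau\|_{k,g}^2\asymp h_*\tau^3\max(g,\tau)^{-2k-3}.\tag{3.14}$$

For constants $A,B>0$, let $q=(f+p)/z$, where

$$p(y)=\zeta_{b_*}(y)+A\zeta_{g_*}(y)+B\,\xi\big(y/(Bh_*)\big).$$

For large $n$ this is a density, $z\to1$, and (3.3) gives $n\,KL=O(r_n)$. In particular (a) holds with $Q$-probability tending to one. The transforms of the first two terms of $p$ are imaginary with the same sign, and that of the third is real. Therefore

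$$\|p\|_{k,g}\ge\max\big(\|\zeta_{b_*}\|_{k,g},\,A\|\zeta_{g_*}\|_{k,g}\big).\tag{3.15}$$

We first bound $\hat\rho$. By (3.1), (3.14) and (3.15), $\|P_n\|_{3,\hat b}^2\ge ch_*b_*^{-6}$ with $Q$-probability tending to one. In the norm $\|\cdot\|_{2,\hat a}$, the squared norm of $\zeta_{b_*}$ is of order $h_*b_*^{-4}\to\infty$. The squared norms of $f$, $A\zeta_{g_*}$, the last term of $p$, and $P_n-q$ are respectively

$$O(1),\qquad O(b_*^2),\qquad O(h_*^2n^{5/7})=o(1),\qquad O_Q(n^{-2/7}).$$

So with $Q$-probability tending to one, $\hat\rho\asymp b_*^2$ and $g(h)^7\asymp b_*^2h^5$, with constants free of $A$ and $B$.

Now let $h_*\le h\le C_1n^{-1/5}$. Then $g(h)\ge cg_*$, and (3.14) and (3.15) give

$$nh^5\|p\|_{2,g(h)}^2\ge cA^2r_ng_*^3/b_*^2=cA^2.$$

Also $nh^5\|f\|_{2,0}^2\le C$. The term $nh^5\|P_n-q\|_{2,g(h)}^2$ is $o_Q(1)$ uniformly in this range. Indeed, on a dyadic block $[h',2h']$ it is bounded by a variable of mean $O((h'/b_*)^{10/7})$, by (3.1), and these means sum to $o(1)$. Hence $\sqrt{U(h)}\ge cA-C$ throughout the range. Fix $A$ so large that, with $Q$-probability tending to one, every root is below $h_*$.

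Next fix $B$ so large that $B\int K(u)\xi(\theta u/B)\,du\ge2\epsilon$ for all $0\le\theta\le1$. Finally, by (3.2), choose $M$ so large that $Q(\Omega_n)\ge3/4$ for large $n$. On $\Omega_n$ every root is at least $\theta_0h_*$. Lemma 2(iii), applied to $[\theta_0h_*,h_*]$, now gives $Q(D_n(\hat h)>\epsilon)\ge1/2$ for large $n$. By (3.2), $P(D_n(\hat h)>\epsilon)\ge e^{-Cr_n}$. □
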